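# Sharp Learning Curves of the Generalized Natural Gradient on Large Random Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Natural Gradient, gNG($\iota$), connects Kakade's natural policy gradient ($\iota=0$) with the natural state-action gradient ($\iota=1$). We determine what $\iota$ does on large random tasks. We study exact gradient flows of tabular policies, started at the uniform policy, on deterministic Markov decision processes with independent bounded rewards. The transition graph is any regular, locally tree-like expander, and the number of states tends to infinity before any other limit is taken.

We first find, with sharp constants near the optimum, the trade-off among average reward, policy entropy, and the relative entropy $K$ of the stationary state distribution from uniform. In particular, the least shortfall from the best reward attainable with bounded $K$ is asymptotic to $C/K^2$, with $C$ explicit. For $\iota>0$, past a critical learning time and as $t/\iota\to\infty$, the gNG attains this bound: its shortfall at time $t$ is asymptotic to $(C/4)^{1/3}(\iota/t)^{2/3}$. Kakade's gradient misses the bound at every stopping time, since its shortfall is at least of order $1/K$. For a target shortfall $\varepsilon$, choosing $\iota$ of order $\varepsilon^{3/2}$ gives the asymptotically smallest $K$ in constant learning time. Neither endpoint does so.

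## 1 Introduction

A natural policy gradient depends on a choice of metric. Kakade's Natural Policy Gradient (NPG) [2] measures changes in the action probabilities. The Natural State-action Gradient (NSG) [3] also measures changes in the stationary state distribution. Morimura, Uchibe, Yoshimoto and Doya [1] joined the two in a family gNG($\iota$) and tested it on randomly generated Markov Decision Processes (MDPs). They noted evidence that the state term matters most when there are many states, warned that it might harm the mixing time, and left the analysis of the gNG open. This raises three questions: what does the state term achieve on a large task, what does it cost, and how much weight should it have?

Later theory does not settle them. Müller and Montúfar [4] and Müller, Çaycı and Montúfar [5] treated the two endpoints, for discounted problems, as Hessian gradient flows [6]. They obtained $O(1/t)$ and eventually exponential convergence. For the NSG, these bounds involve the relative entropy of an optimal state-action distribution from the initial one, which can diverge with the number of states. Recent average-reward analyses [7, 8] concern action-based geometries and use instance-dependent constants. These upper bounds do not rank the metrics on typical large tasks.

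In this paper we answer the three questions for exact learning on regular, locally tree-like, expanding deterministic MDPs with random rewards. Let $K$ be the relative entropy of a policy's stationary distribution from uniform, $h$ its action entropy, and $\delta$ its shortfall from the best reward attainable with bounded $K$. In the limit of many states, for large $K$ and small $h$, the optimal trade-off is

$$\delta\sim\frac h\tau+\frac{\pi^2\tau\sigma^2}{2K^2},\tag{1}$$

where $\tau$ and $\sigma$ are computed from the reward law and the number of actions. As long as its $K$ stays bounded, the NPG spends a small shortfall almost entirely on the first term, and it needs $K\gtrsim1/\delta$. Past the time $\tau$, the gNG with $\iota>0$ spends it on the second term, and it has $K\asymp1/\sqrt\delta$. Thus the state term keeps exponentially more of the state space in use at equal reward. Its price is a nearly deterministic policy with a long mixing time.

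The closest mathematical work is on branching random walks. The threshold $\tau$ is the freezing point of Derrida and Spohn [9]. The constant in (1) is that of the Brunet–Derrida correction [10], proved for particle selection in [11] and for killed branching random walks in [12]. On the complete graph with exponential weights, Ding and Goswami [13] showed that paths with mean weight within $\varepsilon$ of critical can cover a fraction $\exp(-\Theta(\varepsilon^{-1/2}))$ of the vertices, with unmatched constants. Ding, Sun and Wilson [14] found the sharp correction for the single best cycle. Our construction borrows from this literature the ideas of confining partial sums to a strip and of joining short paths. The new parts are a sharp converse for all stationary policies under entropy constraints, a matching construction, and the resulting learning curves.

Section 2 gives the setting. Section 3 proves (1), Section 4 derives the learning curves, and Section 5 compares the choices of $\iota$.

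## 2 Background of Random MDPs and Natural Gradients

We first describe the tasks and then recall a variational description of the learning path.

### 2.1 Large Random MDPs

There are $N$ states and a fixed number $A\ge2$ of actions. Action $a$ in state $s$ yields the reward $r(s,a)$ and leads to the state $f(s,a)$. Let $P$ be the transition matrix of the uniform policy. Means, inner products and norms of functions of the state refer to the uniform distribution. We write *whp* for "with probability tending to one as $N\to\infty$, all other parameters being fixed."

**Assumption 1** *(i) Every state is the successor of exactly $A$ state-action pairs. (ii) For a constant $\gamma\in(0,1)$, whp $\langle q,Pq\rangle\le(1-\gamma)\|q\|^2$ for all $q$ of mean zero. (iii) For each fixed radius, the fraction of states whose neighborhood in the undirected transition multigraph is not a tree tends to zero in probability.*

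For example, the maps $f(\cdot,a)$ may be independent uniform permutations. Then (ii) follows from Friedman's theorem [15], by which the second eigenvalue of $(P+P^\top)/2$ is whp at most $\sqrt{2A-1}/A+o(1)$. Part (iii) holds because the expected number of cycles of each fixed length is bounded. Under (i) and (ii), $P$ is doubly stochastic and irreducible.

**Assumption 2** *The rewards are independent of each other and of $f$. They have a common law on $[0,1]$, not depending on $N$, that gives probability less than $1/A$ to the largest point of its support.*

Let $\kappa(t)=\ln\mathbb Ee^{tr}$ and $I(t)=t\kappa'(t)-\kappa(t)$. The function $I$ increases strictly from $0$ to a limit that exceeds $\ln A$ by Assumption 2. Define

$$I(\tau)=\ln A,\qquad \eta_c=\kappa'(\tau),\qquad\sigma^2=\kappa''(\tau),\qquad C=\tfrac12\pi^2\tau\sigma^2 .$$

Here and below, $\pi^2$ is the square of the usual constant. Note that $\tau\eta_c=\kappa(\tau)+\ln A$. We write $\mathbb Q_t$ for probability and expectation when $r_0,r_1,\dots$ are independent, with density $e^{tr-\kappa(t)}$ relative to the reward law.

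We will repeatedly use *local averaging*. Suppose $\varphi(s)$ is a uniformly bounded function of the reward-weighted directed graph within a fixed distance of $s$. Then the mean of $\varphi$ converges in probability to its expectation on the infinite tree with in-degree and out-degree $A$. This follows from Assumption 1(iii) and Chebyshev's inequality: given $f$, each $\varphi(s)$ is independent of all but boundedly many of the others.

Let $\mathcal M$ be the polytope of stationary state-action distributions $\mu(s,a)=d(s)\pi(a|s)$. For $\mu\in\mathcal M$, put

$$\eta=\sum_{s,a}\mu(s,a)r(s,a),\qquad K=\sum_sd(s)\ln\{Nd(s)\},\qquad h=-\sum_{s,a}\mu(s,a)\ln\pi(a|s).$$

We call $K$ the *shift* and $\delta=\eta_c-\eta$ the *shortfall*. The effective number of states in use, meaning the exponential of the entropy of $d$, is $Ne^{-K}$. Theorem 1 will identify $\eta_c$ as the limiting best reward under bounded shift. A policy confined to an exceptional short cycle may earn more.

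### 2.2 Natural Gradient Learning Paths

Take a non-redundant tabular softmax policy with parameter $\boldsymbol\theta$. Let $\boldsymbol F_s$ be the Fisher information matrix of $d$, and let $\overline{\boldsymbol F}_a$ be the $d$-average of the Fisher matrices of $\pi(\cdot|s)$. Exact gNG learning [1], in the limit of a small learning rate, is

$$\dot{\boldsymbol\theta}=(\iota\boldsymbol F_s+\overline{\boldsymbol F}_a)^{-1}\nabla_{\boldsymbol\theta}\eta,\qquad\iota\in[0,1].\tag{2}$$

We start from the uniform policy and write $\mu_{t,\iota}$ for the stationary distribution at learning time $t$. The following description is standard for Hessian flows [4, 5, 6]. The same objective, or its endpoints, appears in entropy-regularized control and relative entropy policy search [16, 17], so our results also describe those regularized optima.

**Proposition 1** *The flow (2) exists for all $t\ge0$, and $\mu_{t,\iota}$ is the unique maximizer of $t\eta+h-\iota K$ over $\mathcal M$. In particular, $\iota K(\mu_{t,\iota})\le t$.*

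**Proof:** The function $\Phi=\iota K-h$ is convex and continuous. The map $\boldsymbol\theta\mapsto\mu$ is a diffeomorphism onto the strictly positive part of $\mathcal M$. There, the Hessian of $\Phi$ is

$$\sum\dot\mu^2/\mu-(1-\iota)\sum\dot d^2/d,$$

which is the positive definite metric in (2).

If $\mu$ is not strictly positive, irreducibility gives a pair with $d(s)>0=\mu(s,a)$. Moving toward the uniform distribution then increases $h$ with infinite slope, while the slope of $t\eta-\iota K$ is bounded below. Hence every maximizer is strictly positive, and there is only one.

In affine coordinates it satisfies $\nabla\Phi=t\nabla\eta$. Implicit differentiation gives (2), and at $t=0$ the maximizer is uniform. Comparing its objective value with that of the uniform distribution proves the last claim. $\square$

## 3 Reward, Shift and Entropy of Stationary Policies

We bound what any policy can achieve, and then construct policies that meet the bound.

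### 3.1 Two Constraints on the Reward Sequence

Let $\mathbb E_\mu$ refer to the stationary trajectory of $\mu$ in the realized MDP, with rewards $r_0,r_1,\dots$. For a window length $\ell$, define

$$x_j=\tau\sum_{i<j}(r_i-\eta_c),\qquad R_\ell=\max_{0\le j\le\ell}x_j-\min_{0\le j\le\ell}x_j,\qquad Y_\ell=R_\ell+x_\ell .$$

Also put

$$\Delta_t(\mu)=\kappa(t)+\ln A-t\eta-h,$$

so that $\Delta_\tau=\tau\delta-h$. The next lemma shows that $\Delta_t$ limits how far the reward sequence is from independent, while the shift limits its fluctuations.

**Lemma 1** *Fix $k\ge2$, $\ell\ge1$, $t\ge0$, $\xi>0$, and a bounded measurable function $G(r_0,\dots,r_{\ell-1})$. Whp, every $\mu\in\mathcal M$ with $K\le k$ satisfies*

$$\mathbb E_\mu G\le\ln\mathbb Q_te^G+\ell\Delta_t(\mu)+\xi,\tag{3}$$

$$\mathbb E_\mu Y_\ell\le\tilde k:=\frac{k}{k-1}(k+2\ln k+1).\tag{4}$$

**Proof:** We use the variational inequality $\mathbb E_p\Gamma\le\mathrm{KL}(p\|q)+\ln\mathbb E_qe^\Gamma$.

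For (3), take an integer $m\ge(k+1)/\xi$ and put $n=m\ell$. The $n$-step trajectory law of $\mu$ has relative entropy $K+n(\ln A-h)$ from that of the uniform policy. Let $\Gamma$ be $t\sum_{i<n}r_i$ plus the sum of $G$ over the $m$ consecutive windows. By local averaging, the logarithm of the expectation of $e^\Gamma$ under the uniform policy tends to $n\kappa(t)+m\ln\mathbb Q_te^G$. This quantity does not involve $\mu$. Therefore whp, for all $\mu$ with $K\le k$,

$$nt\eta+m\mathbb E_\mu G\le k+n(\ln A-h)+n\kappa(t)+m\ln\mathbb Q_te^G+1 .$$

Dividing by $m$ gives (3).

For (4), let $M^+(s)$ be the largest sum of $\tau(r-\eta_c)$ along a path of length between $0$ and $\ell$ that starts at $s$. Define $M^-(s)$ in the same way for paths that end at $s$. Since $Y_\ell=\max_jx_j+\max_j(x_\ell-x_j)$, we have $Y_\ell\le M^+(s_0)+M^-(s_\ell)$. By stationarity,

$$\mathbb E_\mu Y_\ell\le\sum_sd(s)\{M^+(s)+M^-(s)\}.$$

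On the tree, $M^+$ and $M^-$ are independent. Because $\mathbb Ee^{\tau(r-\eta_c)}=1/A$, the sum of $e^{x_j}$ over all outgoing paths of length $j$ is a nonnegative martingale of mean one. The same holds for incoming paths. Doob's inequality gives $\Pr(M^\pm\ge u)\le e^{-u}$. With $\beta=1-1/k$, it follows that $\mathbb Ee^{\beta(M^++M^-)}\le k^2$.

Local averaging and the variational inequality, now applied to $d$, give $\beta\,\mathbb E_\mu Y_\ell\le k+2\ln k+1$ whp. $\square$

**Corollary 1** *For every $\ell$, every $G$ as above and every $\beta>0$, there is $\xi_0>0$ with the following property. For each fixed $t$ and $k$, whp every $\mu$ with $K\le k$ and $\Delta_t(\mu)\le\xi_0$ satisfies $|\mathbb E_\mu G-\mathbb Q_tG|\le\beta$.*

**Proof:** Suppose $|G|\le b$, and apply (3) to $\pm\lambda G$ with $\lambda=\beta/b^2$ and $\xi=\xi_0$. Hoeffding's lemma bounds the difference by $\lambda b^2/2+(\ell+1)\xi_0/\lambda$. Take $\xi_0=\lambda\beta/(2\ell+2)$. $\square$

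### 3.2 Construction of Policies with Small Shift

We build a stationary distribution from many good paths and a flow that joins their ends to their beginnings. For a nonnegative function $g(s,a)$, put $\bar g(s)=\sum_ag(s,a)$, let $|g|$ be the mean of $\bar g$, and define

$$\operatorname{div}g(s)=\bar g(s)-\sum_{(s',a):f(s',a)=s}g(s',a).$$

In this subsection, implied constants depend only on $A$, $\gamma$ and $\tau$.

**Lemma 2** *Suppose the inequality in Assumption 1(ii) holds. Let $u,w\ge0$ have mean one and norm at most $b$. Then there is $g\ge0$ with $\operatorname{div}g=u-w$, $|g|=O(1+\ln b)$ and $\|\bar g\|=O(b)$.*

**Proof:** Let $W=(\mathrm{Id}+P)/2$. On functions of mean zero, both $W$ and $W^\top$ have norm at most $\sqrt{1-\gamma/2}$. Choose $m$ with $(1-\gamma/2)^{m/2}\le1/4$.

The flow $u(s)/(2A)$ has divergence $u-W^\top u$ and state marginal $u/2$. The flow $w(f(s,a))/(2A)$ has divergence $Ww-w$ and state marginal $Pw/2$. Apply each construction $m$ times in succession. The divergence still to be supplied is

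$$q=(W^\top)^mu-W^mw .$$

As $u$ and $w$ have equal means, $\|q\|\le b/2$. The positive and negative parts of $q$ have equal means, which do not exceed the mean of $u$. We can therefore repeat the procedure with these two parts.

Round $j=0,1,\dots$ adds at most $m\min(1,2^{-j}b)$ to $|g|$ and at most $m2^{-j}b$ to $\|\bar g\|$. Summing over the rounds proves the lemma. $\square$

Now fix $t\in[0,\tau]$, a length $\ell$, a width $L\ge1$ and a slope $\omega\ge0$. Let

$$z_j=\sum_{i<j}\{tr_i-\kappa(t)-\ln A\}.$$

Call a sequence of $n$ rewards *confined* if the numbers $z_j+j\omega$, $0\le j\le n$, lie in some interval of length $L$. Let $p_n$ be the $\mathbb Q_t$-probability of confinement, so $p_0=1$. Assuming $p_\ell>0$, put

$$B=(\ell+1)^2e^L\max_{0\le i\le i'\le\ell}\frac{e^{-\omega(i'-i)}p_i\,p_{\ell-i'}}{p_\ell}.$$

Taking $i=i'=0$ shows that $\ln B\ge L$.

**Lemma 3** *Whp there is $\mu\in\mathcal M$ with*

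$$K\le\ln B+O(1),\qquad t\eta\ge\kappa(t)+\ln A-\omega-O\!\left(\frac{\ln B}\ell\right),\qquad h\ge\omega+\frac{\ln p_\ell}\ell-O\!\left(\frac{\ln B}\ell\right).$$

**Proof:** Give each path of length $\ell$ the weight $e^{z_\ell}/p_\ell$ if its rewards are confined, and weight zero otherwise. Let $Z_j(s)$ be the total weight of the paths that are at $s$ after $j$ steps.

*Moments.* On the tree there are $A^\ell$ such paths. Under the original reward law, $\mathbb E[e^{z_n}\mathbf 1\{\text{confined}\}]=A^{-n}p_n$. Hence $\mathbb EZ_j=1$.

Two such paths coincide between some positions $i\le j\le i'$ and have no other common edges. For given $(i,i')$, there are at most $A^{\ell}A^{i+\ell-i'}$ ordered pairs. Confinement of the first path gives $z_{i'}-z_i\le L-\omega(i'-i)$ on the common segment. Confinement of the second requires confinement of its two other segments, which are independent of each other and of the first path. The expected product of the weights is thus at most

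$$A^{-\ell}\,e^{L-\omega(i'-i)}\,A^{-i}p_i\,A^{-(\ell-i')}p_{\ell-i'}/p_\ell .$$

Summing gives $\mathbb EZ_j^2\le B$.

In the finite MDP, the mean $\bar Z$ of $Z_j$ does not depend on $j$. By local averaging, whp $\bar Z\ge1/2$ and $\|Z_j\|^2\le2B$ for all $j\le\ell$. Draw a random path with probability proportional to its weight. Its state after $j$ steps has density $u_j=Z_j/\bar Z$ relative to uniform, and $\|u_j\|\le\sqrt{8B}$.

*Stationarity and shift.* Let $\varphi(s,a)$ be $N$ times the expected number of uses of $(s,a)$ by this path. Then $|\varphi|=\ell$ and $\operatorname{div}\varphi=u_0-u_\ell$. Lemma 2 supplies $g$ with divergence $u_\ell-u_0$, $|g|=O(\ln B)$ and $\|\bar g\|=O(\sqrt B)$. Therefore

$$\mu=\frac{\varphi+g}{N(\ell+|g|)}\in\mathcal M .$$

Its state density satisfies $\|Nd\|=O(\sqrt B)$. Jensen's inequality gives $K\le\ln\|Nd\|^2\le\ln B+O(1)$.

*Reward.* Every confined path has $z_\ell\ge-\omega\ell-L$. Rewards lie in $[0,1]$, so adding $g$ lowers the average reward by at most $|g|/\ell$. This proves the second bound.

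*Entropy.* Every path has probability at most $2e^{L-\omega\ell}/(Np_\ell)$. By the chain rule for Shannon entropy $H$,

$$\ln N+\omega\ell-L+\ln(p_\ell/2)\le H(\text{path})\le\ln N+\sum_{j<\ell}H(a_j|s_j).$$

Conditional entropy is concave in the joint law and lies in $[0,\ln A]$. Consequently,

$$h(\mu)\ge\frac1\ell\sum_{j<\ell}H(a_j|s_j)-\frac{|g|\ln A}{\ell},$$

which proves the third bound. $\square$

**Corollary 2** *For $t\in[0,\tau]$ and $\xi>0$, there is $k<\infty$ such that whp some $\nu\in\mathcal M$ has $K(\nu)\le k$ and $\Delta_t(\nu)\le\xi$. If $t=\tau$, we can also require $\tau\delta(\nu)\le\xi$.*

**Proof:** Take $\omega=\ln A-I(t)$ and $L=\ell^{2/3}$. Under $\mathbb Q_t$, the walk $z_j+j\omega$ is centered, so $p_\ell\to1$ by Kolmogorov's inequality. Thus $\ln B=O(\ell^{2/3})$. Add the last two bounds of Lemma 3 and take $\ell$ large. When $t=\tau$ we have $\omega=0$, and the reward bound alone gives the last claim. $\square$

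### 3.3 The Optimal Trade-off

Put $v=\tau^2\sigma^2$ and $c=\pi^2v/2=\tau C$. Under $\mathbb Q_\tau$, the walk $x_j$ has bounded centered increments of variance $v$. We use Donsker's theorem and two classical facts.

First, Brownian motion of variance $v$ per unit time, started inside an interval of length $L$, stays there up to time $T$ with probability $\exp\{-cT/L^2+o(T)\}$. Let $\Omega_T$ be its range on $[0,T]$. A path of range at most $L$ stays in one of finitely many slightly longer intervals, so

$$\limsup_{T\to\infty}T^{-1}\ln\Pr(\Omega_T\le L)\le-c/L^2 .\tag{5}$$

Divide the values $\Omega_T\in[0,2]$ into short intervals, apply (5) to each, and bound the remaining contribution by $e^{-4cT}$. This gives

$$\limsup_{T\to\infty}T^{-1}\ln\mathbb Ee^{-2cT\Omega_T}\le-\min_{L>0}(2cL+c/L^2)=-3c.\tag{6}$$

Second, we use Mogulskii's theorem [18]. Let $g_1<g_2$ be continuous on $[0,1]$ with $g_1(0)<0<g_2(0)$. If $L_n\to\infty$ and $L_n^2/n\to0$, then

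$$\frac{L_n^2}n\ln\mathbb Q_\tau\Big(g_1(j/n)\le\frac{x_j}{L_n}\le g_2(j/n)\text{ for all }j\le n\Big)\to-c\int_0^1\frac{du}{(g_2(u)-g_1(u))^2}.\tag{7}$$

**Theorem 1** *Under Assumptions 1 and 2, for every $\zeta\in(0,1)$ there is $k_0$ such that the following hold whp, for each fixed $k\ge k_0$ and $u\in[0,1/k_0]$.*

*(i) Every $\mu\in\mathcal M$ with $K\le k$ satisfies $\delta\ge(1-\zeta)(h/\tau+C/k^2)$.*

*(ii) Some $\mu\in\mathcal M$ with $K\le k$ and $h\ge u$ satisfies $\delta\le(1+\zeta)(u/\tau+C/k^2)$.*

**Proof:** (i) For a constant $T$, put $\ell=\lceil Tk^2\rceil$ and $\lambda=2cT/k$. Since $\mathbb E_\mu x_\ell=-\ell\tau\delta$, inequality (4) gives $\mathbb E_\mu R_\ell\le\tilde k+\ell\tau\delta$. Apply (3) with $t=\tau$, $G=-\lambda R_\ell$ and $\xi=1$. Rearranging,

$$(1+\lambda)\tau\delta\ge h+\frac{-\ln\mathbb Q_\tau e^{-\lambda R_\ell}-\lambda\tilde k-1}{\ell}.$$

As $k\to\infty$, we have $\lambda\to0$, $\tilde k/k\to1$, and $R_\ell/k\to\Omega_T$ in law. Hence $k^2$ times the last fraction tends to

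$$-T^{-1}\ln\mathbb Ee^{-2cT\Omega_T}-2c-1/T .$$

By (6), this exceeds $(1-\zeta/2)c$ for a sufficiently large $T$. Taking $k$ large proves (i).

(ii) We first prove the following claim. For fixed $b\ge0$ and $\zeta_1>0$, and every sufficiently large $k$, whp some $\mu$ satisfies

$$K\le k,\qquad h\ge b/k^2,\qquad\tau\delta\le(1+\zeta_1)(c+b)/k^2 .\tag{8}$$

Use Lemma 3 with $t=\tau$, so that $z_j=x_j$. Take

$$\omega=(c+b+\zeta_2)/L^2,\qquad\ell=ML^3,$$

where $\zeta_2>0$ and the integer $M$ are fixed, and the integer $L$ tends to infinity. Applying (7) to the event that $|x_j+j\omega|\le L/2$ for all $j\le\ell$ gives

$$\ln p_\ell\ge-c\ell/L^2-o(L).$$

For an upper bound, cut the walk into blocks of length $\lceil TL^2\rceil$. The drift added in one block is bounded, and so is negligible compared with $L$. Given $\xi>0$, Donsker's theorem and (5) show that a block is confined with probability at most $e^{-(c-\xi)T}$, if first $T$ and then $L$ are large. The blocks are independent and $\xi$ is arbitrary. Therefore

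$$\ln p_n\le-cn/L^2+o(L)\qquad\text{uniformly for }0\le n\le ML^3 .$$

Since $\omega\ge c/L^2$, the two estimates give $\ln B=L+o(L)$. Lemma 3 now yields

$$K\le L+o(L),\qquad\tau\delta\le\frac{c+b+\zeta_2+O(1/M)}{L^2},\qquad h\ge\frac{b+\zeta_2-O(1/M)-o(1)}{L^2}.$$

Choose $\zeta_2$ small, then $M$ large, and put $L=\lfloor(1-\zeta_2)k\rfloor$. This proves (8).

For general $(k,u)$, let $k'=\min\{k,\sqrt{c/(\zeta_1u)}\}$, with $k'=k$ if $u=0$. Let $b$ be the least multiple of $\zeta_1c$ that is at least $uk'^2$. Only finitely many values of $b$ can occur, so (8) applies to $k'$ once $k_0$ is large. Because $c/k'^2\le c/k^2+\zeta_1u$, the resulting distribution has $K\le k$, $h\ge u$ and $\tau\delta\le(1+\zeta_1)^3(u+c/k^2)$. Take $\zeta_1$ small. $\square$

## 4 Learning Curves of gNG($\iota$)

We now locate the learning paths relative to this trade-off. Assumptions 1 and 2 remain in force. For $\mu=\mu_{t,\iota}$ and any $\nu\in\mathcal M$, Proposition 1 gives

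$$\Delta_t(\mu)\le\Delta_t(\nu)+\iota K(\nu)\quad(t\le\tau),\qquad\Delta_\tau(\mu)\le\tau\delta(\nu)+\iota K(\nu)\quad(t>\tau).\tag{9}$$

For the second inequality, multiply $t\delta(\mu)-h(\mu)\le t\delta(\nu)+\iota K(\nu)$ by $\tau/t$ and use $h(\mu)\ge0$.

### 4.1 Positive Weight on the State Distribution

For small positive $\iota$, the reward rises along an explicit curve and levels off at time $\tau$.

**Proposition 2** *For every $t\ge0$ and $\zeta>0$ there is $\iota_0>0$ such that, for each fixed $\iota\in(0,\iota_0]$, whp*

$$|\eta(\mu_{t,\iota})-\kappa'(\min\{t,\tau\})|\le\zeta .$$

**Proof:** Let $t'=\min\{t,\tau\}$, and take $\xi_0$ from Corollary 1 with $G=r_0$ and $\beta=\zeta$. By Corollary 2 and (9), whp $\Delta_{t'}(\mu_{t,\iota})\le\xi_0$ when $\iota$ is small enough. Also $K\le t/\iota$, a bound independent of $N$. Corollary 1 applies, and $\mathbb Q_{t'}r_0=\kappa'(t')$. $\square$

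The next theorem gives the remaining shortfall after time $\tau$. It covers both long training at fixed $\iota$, including the NSG, and small $\iota$ at a fixed time. Define

$$k_*=\left(\frac{\pi^2\tau\sigma^2\,t}{\iota}\right)^{1/3},\qquad\varepsilon_*=\frac C{k_*^2}=\frac{(\pi^2\tau\sigma^2)^{1/3}}2\left(\frac\iota t\right)^{2/3}.\tag{10}$$

**Theorem 2** *For every $\rho>1$ and $\zeta>0$ there is $T_0$ such that, for each fixed $\iota\in(0,1]$ and $t\ge\rho\tau$ with $t/\iota\ge T_0$, whp the distribution $\mu_{t,\iota}$ satisfies*

$$|\delta/\varepsilon_*-1|\le\zeta,\qquad|K/k_*-1|\le\zeta,\qquad h\le\zeta\varepsilon_* .$$

**Proof:** Since $\iota/t=2C/k_*^3$, the distribution $\mu_{t,\iota}$ minimizes

$$\Psi=\delta-h/t+2CK/k_*^3 .$$

Apply Theorem 1 with a small tolerance $\zeta_1$, and choose $T_0$ so that $k_*\ge k_0/\zeta_1$. Part (ii), with $k=k_*$ and $u=0$, shows that whp $\Psi(\mu_{t,\iota})\le(3+\zeta_1)\varepsilon_*$.

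We know that $K\le t/\iota$. Apply part (i) simultaneously on a finite geometric grid of ratio $1+\zeta_1$ that starts at $k_0$ and extends beyond $t/\iota$. With $\hat k=\max(K,k_0)$, we obtain whp

$$\delta\ge(1-3\zeta_1)(h/\tau+C/\hat k^2).$$

Put $y=\hat k/k_*$, so that $y-\zeta_1\le K/k_*\le y$. Using $t\ge\rho\tau$,

$$\Big(1-3\zeta_1-\frac1\rho\Big)\frac h{\tau\varepsilon_*}+\frac{1-3\zeta_1}{y^2}+2y-2\zeta_1\ \le\ \frac\Psi{\varepsilon_*}\ \le\ 3+\zeta_1 .$$

The function $y^{-2}+2y$ has its unique minimum, $3$, at $y=1$, and it diverges at $0$ and $\infty$. As $\zeta_1\to0$, the display therefore forces $y\to1$, $h/\varepsilon_*\to0$ and $\Psi/\varepsilon_*\to3$, at rates depending only on $\rho$ and $\tau$. Finally,

$$\frac\delta{\varepsilon_*}=\frac\Psi{\varepsilon_*}+\frac h{t\varepsilon_*}-\frac{2K}{k_*}\to1 .$$

Choosing $\zeta_1$ small enough completes the proof. $\square$

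The small entropy has a consequence for mixing. The argument is the usual entropic lower bound; see [19] for sparse random chains whose mixing time is governed by entropy.

**Corollary 3** *In the setting of Theorem 2, whp the total variation mixing time of the learned policy, at threshold $1/4$, is at least $(\ln N)/(2\zeta\varepsilon_*)$.*

**Proof:** The transitions are deterministic, so $H(s_n|s_0)\le nh$. Two laws on $N$ points within total variation $1/4$ have entropies differing by at most $\frac14\ln N+\ln2$, by coupling and Fano's inequality. If the chain has mixed at time $n$, then $nh\ge\frac34\ln N-K-\ln2$. Now apply Theorem 2. $\square$

### 4.2 The Natural Policy Gradient

While its shift is bounded, the NPG produces asymptotically independent rewards. Their partial sums fluctuate too much for (4) to permit the optimal trade-off between reward and shift.

**Theorem 3** *For every $\zeta\in(0,1)$ there is $k_0$ such that, for each fixed $k\ge k_0$, the following holds whp, simultaneously for all $t\ge0$. If $\mu_{t,0}$ has $K\le k$, then*

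$$\delta\ge(1-\zeta)\frac{\tau\sigma^2}k .$$

*If in addition $\delta\le1/k_0$, then $h\ge(1-\zeta)\tau\delta$.*

**Proof:** For large $k$, define $t_1\in(0,\tau)$ by

$$\eta_c-\kappa'(t_1)=(1-\zeta/2)\tau\sigma^2/k.$$

Under $\mathbb Q_{t_1}$, the increments of $x_j$ are bounded, have mean $-(1-\zeta/2)v/k$, and have variance tending to $v$. By the invariance principle, $x_{\lfloor uk^2\rfloor}/k$ converges to Brownian motion with variance $v$ and drift $-(1-\zeta/2)v$. The supremum of this process over all times is exponential with mean $1/(2-\zeta)>1/2$.

Reversing the increments shows that $\mathbb Q_{t_1}Y_\ell=2\mathbb Q_{t_1}\max_{j\le\ell}x_j$. Take $\ell=\lceil Tk^2\rceil$ with $T$ a large constant. Fatou's lemma and $\tilde k/k\to1$ then give $\mathbb Q_{t_1}Y_\ell>\tilde k+1$ for all large $k$. The variable $Y_\ell$ is nondecreasing in each reward, and the laws $\mathbb Q_t$ increase stochastically with $t$. Hence

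$$\mathbb Q_{t'}Y_\ell>\tilde k+1\qquad\text{for all }t'\ge t_1.\tag{11}$$

Fix such a $k$ and a small $\beta\in(0,1)$. Choose $\xi\in(0,\beta]$ so that Corollary 1 holds with $\xi_0=3\xi$ for both $G=Y_\ell$ and $G=r_0$. Take a finite grid of mesh $\xi$ in $[0,\tau]$ that contains $\tau$. Whp, (4) holds and the conclusions of Corollaries 1 and 2 hold at every grid point. We work on this event.

Let $\mu=\mu_{t,0}$ have $K\le k$, and let $t'$ be a grid point nearest to $\min\{t,\tau\}$. For each fixed distribution, $\Delta_t$ is 1-Lipschitz in $t$. Thus (9) and Corollary 2 give $\Delta_{t'}(\mu)\le3\xi$. By Corollary 1 and (4),

$$\mathbb Q_{t'}Y_\ell\le\tilde k+\beta,\qquad|\eta-\kappa'(t')|\le\beta .$$

By (11), $t'<t_1$. It follows that $\delta\ge(1-\zeta/2)\tau\sigma^2/k-\beta$. This proves the first claim when $\beta$ is small compared with $\zeta/k$.

For the second claim, note that

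$$\ln A-I(t')=\int_{t'}^\tau u\kappa''(u)\,du\ge t'\{\eta_c-\kappa'(t')\}.$$

The bound $\Delta_{t'}(\mu)\le3\xi$ therefore gives $h\ge t'\delta-(2\tau+3)\beta$. If $\delta\le1/k_0$, with $k_0$ large and $\beta$ small, then $t'\ge(1-\zeta/2)\tau$. Since $\delta$ is at least a constant multiple of $1/k$, a sufficiently small $\beta$ gives $h\ge(1-\zeta)\tau\delta$. $\square$

## 5 Choice of the Interpolating Parameter

We compare the methods at a common shortfall $\varepsilon$. By Theorem 1, the least possible shift is asymptotic to $\sqrt{C/\varepsilon}$. By Theorem 2 and (10), the gNG attains it when

$$\frac t\iota=\frac{\sqrt C}{2\varepsilon^{3/2}},\qquad t\ge\rho\tau .$$

The table gives leading-order values as $\varepsilon\to0$, after $N\to\infty$. Learning times refer to a common learning rate for all $\iota$, as in the experiments of [1].

| Method | Shift $K$ | Entropy $h$ | Learning time |
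|---|---|---|---|
| NPG, $\iota=0$ | at least $\tau\sigma^2/\varepsilon$ | $\tau\varepsilon$, if $K$ is bounded | bounds hold at every time |
| NSG, $\iota=1$ | $\sqrt{C/\varepsilon}$ | $o(\varepsilon)$ | $\sqrt C/(2\varepsilon^{3/2})$ |
| gNG, $\iota=4\tau\varepsilon^{3/2}/\sqrt C$ | $\sqrt{C/\varepsilon}$ | $o(\varepsilon)$ | $2\tau$ |

The reward is nondecreasing along (2), so the NSG cannot reach this shortfall asymptotically earlier. The intermediate choice therefore combines optimal shift with bounded learning time, which neither endpoint does.

This choice fits the interpretation in [1] of $1/\iota$ as the number of time steps seen by the metric. Here $1/\iota$ is of order $\varepsilon^{-3/2}$, which is also the order of the path length $\ell$ in the optimal construction of Theorem 1.

As an example, two actions with uniform rewards on $[0,1]$ give $\tau\approx5.26$, $\eta_c\approx0.815$, $\tau\sigma^2\approx0.162$ and $C\approx0.802$. The leading-order shift is then $0.90/\sqrt\varepsilon$ for the gNG and at least $0.16/\varepsilon$ for the NPG.

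## 6 Summary

For regular, locally tree-like, expanding deterministic MDPs with random rewards, we found the sharp asymptotic trade-off among reward, state-distribution shift and policy entropy. After a critical time, and for large $t/\iota$, the gNG with $\iota>0$ attains the least possible shift and has a shortfall proportional to $(\iota/t)^{2/3}$. The NPG needs a shift of at least quadratically larger order for the same reward. The gNG pays with a mixing time much larger than $(\ln N)/\varepsilon$ at shortfall $\varepsilon$, which supports the concern raised in [1].

These results concern exact flows of tabular policies, with $N\to\infty$ first. They give no finite-$N$ error bounds and no upper bound on mixing time. They also do not cover sampled critics or the stochastic transitions used in the experiments of [1]. How much transition noise the $2/3$ law can tolerate remains open.

## References

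[1] T. Morimura, E. Uchibe, J. Yoshimoto, and K. Doya. A generalized natural actor-critic algorithm. In *Advances in Neural Information Processing Systems*, 2009.

[2] S. Kakade. A natural policy gradient. In *Advances in Neural Information Processing Systems*, volume 14, 2002.

[3] T. Morimura, E. Uchibe, J. Yoshimoto, and K. Doya. A new natural policy gradient by stationary distribution metric. In *ECML PKDD*, 2008.

[4] J. Müller and G. Montúfar. Geometry and convergence of natural policy gradient methods. arXiv:2211.02105, 2022.

[5] J. Müller, S. Çaycı, and G. Montúfar. Fisher-Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448, 2024.

[6] F. Alvarez, J. Bolte, and O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM Journal on Control and Optimization*, 43, 2004.

[7] E. Arda and A. Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.

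[8] J. Lee and E. K. Ryu. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003, 2026.

[9] B. Derrida and H. Spohn. Polymers on disordered trees, spin glasses, and traveling waves. *Journal of Statistical Physics*, 51, 1988.

[10] É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 56, 1997.

[11] J. Bérard and J.-B. Gouéré. Brunet–Derrida behavior of branching-selection particle systems on the line. *Communications in Mathematical Physics*, 298, 2010.

[12] N. Gantert, Y. Hu, and Z. Shi. Asymptotics for the survival probability in a killed branching random walk. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47, 2011.

[13] J. Ding and S. Goswami. Percolation of averages in the stochastic mean field model: the near-supercritical regime. *Electronic Journal of Probability*, 20, 2015.

[14] J. Ding, N. Sun, and D. B. Wilson. Supercritical minimum mean-weight cycles. arXiv preprint, 2015.

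[15] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society*, 195, 2008.

[16] G. Neu, A. Jonsson, and V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.

[17] J. Bas-Serrano, S. Curi, A. Krause, and G. Neu. Logistic Q-learning. In *International Conference on Artificial Intelligence and Statistics*, 2021.

[18] A. A. Mogulskii. Small deviations in a space of trajectories. *Theory of Probability and Its Applications*, 19, 1974.

[19] C. Bordenave, P. Caputo, and J. Salez. Cutoff at the "entropic time" for sparse Markov chains. *Probability Theory and Related Fields*, 173, 2019.
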